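# OPTIMAL CONVERGENCE RATES OF INCREMENTAL GRADIENT AND PROXIMAL ALGORITHMS OVER ALL VISITING ORDERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider $K$ peers that minimize the sum of their private $\alpha$-strongly convex functions on $\mathbb R^m$, with $L$-Lipschitz gradients, by handing a single vector to one another. The peer holding the vector may apply any number of gradient steps (of size at most $1/L$) and proximal steps for its own function. Let $G$ bound the peers' gradients at the solution, and let $G/\alpha$ bound the initial error. For $K,m\ge3$ and $\kappa:=L/\alpha\ge2$, we determine the best worst-case squared error after $n$ visits, up to absolute constants. It is $(G/\alpha)^2\min\{1/n,\ \kappa\min\{m,K\}/n^2\}$ when the order and the step sizes are chosen with full knowledge of the problem. It is $(G/\alpha)^2\min\{1/n,\ \kappa K/n^2\}$, in expectation, when they are chosen, possibly at random, without looking at the data. Thus, for $m\ge K$, no ordering rule improves on random visits by more than a constant factor in the worst case. With private convex constraints and bounded multipliers, the optimal order of the squared error is $1/n$. For unconstrained problems with Lipschitz Hessians it is $1/n^4$, and real analyticity gives no further gain.

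## 1. INTRODUCTION

A pure peer-to-peer (P2P) network has no server that could collect the objectives of its members. Iiduka [6] proposed to allocate storage in such a network by circulating one vector. Peer $i$ receives $x$, replaces it with
$$T^{(i)}\big(x-\lambda\nabla f^{(i)}(x)\big),\tag{1.1}$$
and passes the result on. Here $f^{(i)}$ is its private objective, and the firmly nonexpansive mapping $T^{(i)}$ encodes its private constraint. For strongly convex objectives, a fixed cyclic order, and slowly decreasing step sizes, [6, Theorem 4.1] establishes convergence, without a rate.

The designer of such a system can choose who receives the vector next, how long the steps are, and how much a peer computes before passing the vector on. We ask how much these choices can achieve. The question is already substantial when $T^{(i)}=\mathrm{Id}$, in which case (1.1) is the incremental gradient method [2].

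We summarize earlier work in terms of the squared error after $n$ steps, in units of $(G/\alpha)^2$. (Some of the cited bounds concern the objective gap divided by $\alpha$.) For fixed $\kappa$, any cyclic order gives $O(K^2/n^2)$ [4]. A random order gives $O(\kappa K/n^2)$ up to logarithmic factors [11]; see also [5]. Lower bounds for random orders with a constant step size appear in [3, 12, 16], and in [7] with local steps.

Rajput, Lee, and Papailiopoulos [13] asked whether random orders are optimal. They proved a lower bound of order $1/(Kn^2)$ for arbitrary permutations, which Cha, Lee, and Yun [3] raised to $\kappa/n^2$. Both bounds assume a constant step size and one step per peer in each pass. In the other direction, Lu, Guo, and De Sa [9] obtained bounds proportional to $H^2/n^2$ by balancing the gradients, where $H$ is a vector-balancing constant that depends on the dimension. In high dimension, these results leave a factor $K$ between the lower bound for arbitrary orders and the rate of a random order.

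Our main result closes this gap and gives the exact dependence on $n$, $K$, $m$, and $\kappa$ (Theorem 4.1). Its lower bound holds for every run of the algorithm. Peers may be skipped or revisited, step sizes may vary, local work is free, and all choices may depend on the solution itself. We also find the optimal rate when the choices may not depend on private data (Theorem 5.1), and the optimal exponents for constrained and for smoother problems (Theorems 6.1 and 6.2).

The restriction $K\ge3$ is necessary, because two peers can run the linearly convergent Peaceman–Rachford method [8]. The same threshold appears in Ryu's theorem on resolvent splitting without lifting [14], extended in [10]. Those theorems concern exact splittings with fixed coefficients, whereas ours bound the speed of adaptive, time-varying schedules. Algorithms that keep further vectors, such as momentum or stored gradients, lie outside our model.

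As in [3, 12], our hard instances use a kink in the gradient to turn oscillation into bias. The new ingredient is a potential that depends on which peer holds the vector. Below a fixed level, local work cannot decrease this potential, and each transmission decreases it only slightly. Our upper bounds adapt known arguments [11, 15, 18].

Section 2 describes the model. Section 3 states the two scheduling problems and proves the auxiliary results. Sections 4 and 5 solve these problems. Section 6 treats constraints and smoother objectives, and Section 7 concludes.

## 2. PRELIMINARIES

Let $\mathcal I:=\{1,\dots,K\}$, $0<\alpha\le L$, $\kappa:=L/\alpha$, and $G>0$. An *instance* consists of an initial point $x_0$ and $\alpha$-strongly convex functions $f^{(i)}\colon\mathbb R^m\to\mathbb R$ $(i\in\mathcal I)$ with $L$-Lipschitz gradients. We write $x^\star$ for the minimizer of $\sum_if^{(i)}$ and put $g^{(i)}:=\nabla f^{(i)}(x^\star)$. We require
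$$\sum_{i\in\mathcal I}g^{(i)}=0,\qquad\|g^{(i)}\|\le G\quad(i\in\mathcal I),\qquad\|x_0-x^\star\|\le G/\alpha .\tag{2.1}$$
The first condition is automatic. The last holds, for example, when $x_0$ minimizes one of the $f^{(i)}$. We denote the set of instances by $\mathcal P$.

Peer $i$ may take two kinds of *steps*:

- a gradient step $x\mapsto x-\lambda\nabla f^{(i)}(x)$, with $0<\lambda\le1/L$;
- a proximal step $x\mapsto\mathrm{Prox}_{\lambda f^{(i)}}(x):=\operatorname{argmin}_u\{\lambda f^{(i)}(u)+\frac12\|u-x\|^2\}$, with $\lambda>0$.

These mappings are Lipschitz continuous with constants $1-\alpha\lambda$ and $1/(1+\alpha\lambda)$, respectively. Both can be written as
$$x_{t+1}=x_t-\lambda_t\nabla f^{(i_t)}(x_{\hat t}),\tag{2.2}$$
where $\hat t:=t$ for a gradient step and $\hat t:=t+1$ for a proximal step.

A *schedule* is a finite list of steps $(i_t,\lambda_t,\hat t)_{0\le t<N}$ together with a probability vector $(\pi_t)_{0\le t\le N}$. Its *output* is $\bar x:=\sum_t\pi_tx_t$, which covers both the last iterate and weighted averages. A *visit* is a maximal block of consecutive steps by one peer. Let $\mathcal S_n$ be the set of schedules with at most $n$ visits. The number $N$ of steps is unrestricted.

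Replacing $f^{(i)}(x)$ with $(\alpha/G^2)f^{(i)}(Gx/\alpha)$ divides distances by $G/\alpha$ and multiplies step sizes by $\alpha$. **All algorithms and proofs below therefore use $\alpha=G=1$ and $L=\kappa$.** An instance on a subspace of $\mathbb R^m$ extends to $\mathbb R^m$ by adding $\frac12\|\cdot\|^2$ on the orthogonal complement, where the iterates remain zero.

**Remark 2.1.** Let $\gamma\le1/\kappa$. A proximal step followed by a gradient step, both of size $\gamma$, is the reflection
$$R^{(i)}_\gamma:=2\,\mathrm{Prox}_{\gamma f^{(i)}}-\mathrm{Id}.$$
It has Lipschitz constant $(1-\gamma)/(1+\gamma)$ and maps $x^\star+\gamma g^{(i)}$ to $x^\star-\gamma g^{(i)}$. If $K=2$, then $g^{(2)}=-g^{(1)}$. Hence alternating reflections, followed by one proximal step, converge linearly to $x^\star$ [8].

## 3. MAIN PROBLEMS

**3.1. Informed scheme.** In the first scheme, the schedule is selected by someone who knows the whole instance. A lower bound for this scheme applies to every realization of every adaptive or randomized scheduling rule.

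**Problem 3.1** (optimal rate under the informed scheme). *Determine*
$$\mathcal E_n^{\rm inf}:=\sup_{\mathcal P}\ \inf_{\mathcal S_n}\ \|\bar x-x^\star\|^2 .$$

**3.2. Blind scheme.** In the second scheme, the schedule is drawn from a distribution that depends only on $n,K,m,\alpha,L$, and $G$. No private information enters its choice.

**Problem 3.2** (optimal rate under the blind scheme). *With $\mathbb Q$ ranging over the probability distributions on $\mathcal S_n$, determine*
$$\mathcal E_n^{\rm bl}:=\inf_{\mathbb Q}\ \sup_{\mathcal P}\ \mathbb E_{\mathbb Q}\|\bar x-x^\star\|^2 .$$

**3.3. Auxiliary results.** The first proposition provides a function whose gradient converts any displacement in $y$ into an upward force on $z$.

**Proposition 3.1.** *Let $Y\ne\{0\}$ be a Euclidean space, $\ell\ge2$, and $\theta:=\sqrt{2\ell-3}$. There is a $1$-strongly convex function $h\colon Y\times\mathbb R\to\mathbb R$ with $\ell$-Lipschitz gradient and $\nabla h(0)=0$ such that, at every $(y,z)$,*
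$$\nabla_yh(y,z)=c\,y\ \text{ for some }c\in[0,\ell],\qquad-\partial_zh(y,z)\ge\frac\theta2\|y\|-\frac32z .\tag{3.1}$$

*Proof.* Let $W:=\{(y,z):\theta\|y\|\le z\}$. Its polar cone is $W^\circ=\{(y,z):\|y\|\le-\theta z\}$. Put
$$h(x):=\tfrac12\|x\|^2+\tfrac{\ell-1}2\operatorname{dist}(x,W)^2 .$$
Then $\nabla h(x)=x+(\ell-1)q$, where $q=(q_y,q_z):=x-P_W(x)=P_{W^\circ}(x)$. Hence $h$ is $1$-strongly convex, $\nabla h$ is $\ell$-Lipschitz, and $\nabla h(0)=0$.

The function $h$ is invariant under orthogonal transformations of $Y$. Thus $\nabla_yh$ is parallel to $y$ and vanishes at $y=0$. Convexity and the Lipschitz bound give $c\in[0,\ell]$.

Write $y=\|y\|e$ with $\|e\|=1$, and let $u:=(\theta e,-1)\in W^\circ$. Since $x-q\in W$ and $q\in W^\circ$,
$$\theta\|y\|-z=\langle x,u\rangle\le\langle q,u\rangle\le\theta\|q_y\|-q_z\le-(1+\theta^2)q_z=-2(\ell-1)q_z .$$
Together with $\partial_zh=z+(\ell-1)q_z$, this proves (3.1). □

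For $r\ge3$, let $Y_r:=\{w\in\mathbb R^r:\sum_kw(k)=0\}$, where $w(k)$ is the $k$th coordinate. Let $d_j\in Y_r$ have $j$th coordinate $1-1/r$ and all other coordinates $-1/r$. Then $\|d_j\|\le1$ and $\sum_jd_j=0$. All our lower bounds for unconstrained problems rest on the next result.

**Proposition 3.2.** *Let $r\ge3$, $\ell\ge2$, $b>0$, and $\ell r\le6n$. Suppose that $(w_t,\zeta_t)_{0\le t\le N}\subset Y_r\times\mathbb R$ satisfies*
$$w_{t+1}=w_t+\lambda_t\big(s_td_{j_t}-c_tw_{\hat t}\big),\tag{3.2}$$
$$\zeta_{t+1}\ge\zeta_t+\lambda_t\big(b\|w_{\hat t}\|-\tfrac32\zeta_{\hat t}\big).\tag{3.3}$$
*Here $s_t\in[\frac12,1]$, $c_t\in[0,\ell]$, $\lambda_t>0$, $\hat t\in\{t,t+1\}$, and $\lambda_t\le\frac12$ whenever $\hat t=t$. Suppose also that $j_t$ changes value at most $n$ times, that $w_0=0$, and that $\zeta_0\ge2^{-15}b\sqrt r/n$. Then*
$$\zeta_t\ge2^{-20}\,b\sqrt r/n\qquad(0\le t\le N).$$

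*Proof.* Put
$$\rho:=\frac{\sqrt r}{576n},\qquad\eta:=\frac{4\rho}{\sqrt r},\qquad\beta:=\frac{b\rho}4,\qquad v:=\frac\beta{18}=\frac{b\sqrt r}{41472\,n}.$$
The hypotheses give $\zeta_0\ge v$ and $4\sqrt r\,\ell\rho\le1$. In particular, $\sqrt r\rho\le1/8$.

Let $\chi$ be the projection of $\mathbb R$ onto $[-\eta,\eta]$, and define
$$\Psi_j(w):=\max_kw(k)+\min_kw(k)-2\sum_{k\ne j}\chi(w(k)).$$
This function vanishes at $0$ and is $4\sqrt r$-Lipschitz. Moreover, $|\Psi_j-\Psi_{j'}|\le4\eta$. Therefore
$$\beta|\Psi_j(w)|\le\frac b8\|w\|,\qquad\beta|\Psi_j(w)-\Psi_{j'}(w)|\le\frac v{2n}.\tag{3.4}$$

*Step 1: growth along $d_j$.* We claim that, for every $w\in Y_r$, all slopes of the piecewise linear function $\sigma\mapsto\Psi_j(w+\sigma d_j)$ on $\mathbb R$ are at least $\frac16-\|w\|/\rho$.

Every coordinate of $w+\sigma d_j$ has slope at least $-1/r$. Hence the maximum plus the minimum has slope at least $-2/3$. The term involving $\chi$ is nondecreasing in $\sigma$. This proves the claim when $\|w\|>\rho$, so assume $\|w\|\le\rho$.

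If $|\sigma|>2\rho$, then the $j$th coordinate of $w+\sigma d_j$ is strictly the largest or strictly the smallest. The maximum plus the minimum then has slope $1-2/r\ge1/3$.

Now let $|\sigma|<2\rho$. Fewer than $r/4$ indices $k$ satisfy $|w(k)|>2\rho/\sqrt r$. Thus at least $3r/4-1\ge5r/12$ indices $k\ne j$ satisfy $|w(k)-\sigma/r|<\eta$. Each contributes $2/r$ to the slope, so the slope is at least $\frac56-\frac23=\frac16$. The claim follows.

*Step 2: the effect of one step.* Fix $t$, and write $j,\lambda,s,c,\hat w$ for $j_t,\lambda_t,s_t,c_t,w_{\hat t}$. By (3.2), the pair $(w_t,w_{t+1})$ is either
$$(\hat w,\ \hat w+\lambda sd_j-\lambda c\hat w)\qquad\text{or}\qquad(\hat w-\lambda sd_j+\lambda c\hat w,\ \hat w).$$
In both cases, Step 1 and the Lipschitz bound yield
$$\Psi_j(w_{t+1})-\Psi_j(w_t)\ge\lambda s\Big(\frac16-\frac{\|\hat w\|}\rho\Big)-4\sqrt r\,\lambda\ell\|\hat w\|\ge\lambda\Big(\frac1{12}-\frac{2\|\hat w\|}\rho\Big).$$
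Define $V_j(t):=\zeta_t+\beta\Psi_j(w_t)$. From (3.3) and the first inequality in (3.4),
$$V_j(t+1)-V_j(t)\ge\lambda\Big(\frac b2\|\hat w\|+\frac\beta{12}-\frac32\zeta_{\hat t}\Big)\ge\frac32\lambda\big(v-V_j(\hat t)\big).$$
Recall that $\frac32\lambda\le1$ when $\hat t=t$. For either value of $\hat t$, it follows that $V_j(t+1)$ is at least a convex combination of $V_j(t)$ and $v$. Hence
$$V_{j_t}(t+1)\ge\min\{V_{j_t}(t),v\}.\tag{3.5}$$

*Step 3: counting the changes of index.* Initially, $V_j(0)=\zeta_0\ge v$ for every $j$. By (3.4), each change of $j_t$ lowers the current potential by at most $v/(2n)$. Together with (3.5), this shows that for every $t$ there is an index $j$ with $V_j(t)\ge v/2$.

If $\zeta_t<v/4$, then (3.4) gives $b\|w_t\|>2v>\frac32\zeta_t$. By (3.3), a step with $\zeta_{\hat t}<v/4$ therefore does not decrease $\zeta$.

Consider a step with $\zeta_{\hat t}\ge v/4$. If $\hat t=t+1$, then $\zeta_{t+1}\ge v/4$. If $\hat t=t$, then $\zeta_{t+1}\ge(1-\frac32\lambda_t)\zeta_t\ge v/16$. Induction gives $\zeta_t\ge v/16\ge2^{-20}b\sqrt r/n$ for all $t$. □

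The last proposition compares the iterates with a moving reference point. This device and inequality (3.6) come from Mishchenko, Khaled, and Richtárik [11].

**Proposition 3.3.** *Let $\alpha=1$, and let all steps have the same size $\lambda$. Put $S_t:=\sum_{u<t}g^{(i_u)}$ and $e_t:=x_t-x^\star+\lambda S_t$. A gradient step and a proximal step satisfy, respectively,*
$$\|e_{t+1}\|^2\le(1-\lambda)\|e_t\|^2+\kappa\lambda^3\|S_t\|^2,\tag{3.6}$$
$$(1+\lambda)\|e_{t+1}\|^2\le\|e_t\|^2+\kappa\lambda^3\|S_{t+1}\|^2 .\tag{3.7}$$

*Proof.* Let $\varphi(x):=f^{(i_t)}(x)-f^{(i_t)}(x^\star)-\langle g^{(i_t)},x-x^\star\rangle$. Then $0\le\varphi(x)\le\frac\kappa2\|x-x^\star\|^2$ and $\|\nabla\varphi\|^2\le2\kappa\varphi$. By (2.2), $e_{t+1}=e_t-\lambda\nabla\varphi(x_{\hat t})$. Strong convexity between $x_{\hat t}$ and $x^\star-\lambda S_{\hat t}$ gives
$$\langle\nabla\varphi(x_{\hat t}),e_{\hat t}\rangle\ge\varphi(x_{\hat t})-\tfrac\kappa2\lambda^2\|S_{\hat t}\|^2+\tfrac12\|e_{\hat t}\|^2 .$$
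For (3.6), expand $\|e_t-\lambda\nabla\varphi(x_t)\|^2$ and use $\lambda\kappa\le1$. For (3.7), expand $\|e_t\|^2=\|e_{t+1}+\lambda\nabla\varphi(x_{t+1})\|^2$ and discard the nonnegative terms $\lambda^2\|\nabla\varphi(x_{t+1})\|^2$ and $2\lambda\varphi(x_{t+1})$. □

Our instances divide the peers into groups. Given $2\le r\le K$, split $\mathcal I$ into $r$ groups of size $\lfloor K/r\rfloor$ or $\lceil K/r\rceil$. Let $j(i)$ be the group of peer $i$, and let $s^{(i)}$ be $\lfloor K/r\rfloor$ divided by the size of that group. Then
$$s^{(i)}\in[\tfrac12,1],\qquad\sum_{i:\,j(i)=j}s^{(i)}=\lfloor K/r\rfloor\quad(1\le j\le r).\tag{3.8}$$

## 4. OPTIMAL RATE UNDER THE INFORMED SCHEME

This section solves Problem 3.1 in the following range.

**Assumption 4.1.** *$K\ge3$, $m\ge3$, and $\kappa\ge2$.*

Two algorithms provide the upper bound. The first is the stochastic proximal point method [2, 15].

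**Algorithm 4.1** (independent visits).

*Step 0.* Draw $i_0,\dots,i_{n-1}$ independently and uniformly from $\mathcal I$.

*Step 1.* For $t=0,\dots,n-1$, peer $i_t$ takes a proximal step of size $1/(t+1)$.

*Step 2.* Return the last iterate.

**Algorithm 4.2** (periodic visits with random offsets).

*Step 0.* Choose a probability vector $p$ with $\sum_ip_ig^{(i)}=0$, and draw independent uniform variables $U_i\in(0,1)$. Give each peer with $p_i>0$ the times $(U_i+k)/p_i$, $k=0,1,\dots$. Sorting all these times defines a sequence of peers $i_0,i_1,\dots$.

*Step 1.* Let $J$ be the largest integer with $2^{J+1}-1\le n$. In phase $k=0,\dots,J$, the peers $i_0,\dots,i_{2^k-1}$ take in turn one proximal step of size $15/2^k$.

*Step 2.* Return the last iterate.

The uniform vector $p$ is always admissible. It produces a cyclic order around a uniformly random ring.

**Theorem 4.1.** *Under Assumption 4.1, put $\nu:=\min\{m,K\}$. For every $n\ge1$,*
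$$2^{-43}\min\Big\{\frac1n,\frac{\kappa\nu}{n^2}\Big\}\le\frac{\alpha^2}{G^2}\,\mathcal E_n^{\rm inf}\le2^{17}\min\Big\{\frac1n,\frac{\kappa\nu}{n^2}\Big\}.$$
*The lower bound remains valid if gradient steps of size up to $1/(2\alpha)$ are allowed. One instance establishes it simultaneously for all $n\ge\kappa\nu/6$.*

In the worst case, therefore, no schedule improves on independent sampling by more than a constant factor until about $\kappa\nu$ visits have been made. The hard instances are simple: their objectives differ only by linear terms. For $F:=K^{-1}\sum_if^{(i)}$ we have $F(x)-F(x^\star)\ge\frac\alpha2\|x-x^\star\|^2$. For large $n$, Theorem 4.1 thus raises the order of the lower bound in [3] for arbitrary permutations by the factor $\min\{m,K\}$.

*Proof.* **Lower bound.** Put
$$r:=\min\{\nu,3n\},\qquad\ell:=\min\{\kappa,6n/r\}.\tag{4.1}$$
Then $r\ge3$, $2\le\ell\le\kappa$, and $\ell r=\min\{\kappa\nu,6n\}$.

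Take $h$ and $\theta$ from Proposition 3.1 with $Y=Y_r$, and note that $\ell/2\le\theta^2\le2\ell$. The space $Y_r\times\mathbb R$ has dimension $r\le m$. On it, define
$$f^{(i)}(w,z):=h(w,z)-s^{(i)}\langle d_{j(i)},w\rangle,\qquad x_0:=(0,1).\tag{4.2}$$
By (3.8), the linear terms sum to zero. Hence $x^\star=0$, and (2.1) holds.

Consider any schedule with at most $n$ visits whose gradient steps have size at most $\frac12$. Write $x_t=(w_t,z_t)$. By (2.2) and (3.1), relations (3.2) and (3.3) hold with $\zeta_t=z_t$, $j_t=j(i_t)$, $s_t=s^{(i_t)}$, and $b=\theta/2$. Since $b\sqrt r/n\le\sqrt{12n}/(2n)\le\sqrt3$, the condition on $\zeta_0=1$ holds as well.

Proposition 3.2 gives $z_t\ge2^{-21}\theta\sqrt r/n$ for every $t$. The last coordinate of $\bar x$ obeys the same bound, so
$$\|\bar x-x^\star\|^2\ge2^{-43}\,\frac{\ell r}{n^2}=2^{-43}\,\frac{\min\{\kappa\nu,6n\}}{n^2}.$$
If $n\ge\kappa\nu/6$, then $r=\nu$ and $\ell=\kappa$, and the instance does not depend on $n$.

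**Upper bound by Algorithm 4.1.** Since $x^\star=\mathrm{Prox}_{\lambda f^{(i)}}(x^\star+\lambda g^{(i)})$, we have
$$(1+\lambda_t)\|x_{t+1}-x^\star\|\le\|x_t-x^\star-\lambda_tg^{(i_t)}\|.$$
The vector $g^{(i_t)}$ has mean zero and is independent of $x_t$. Thus $a_t:=\mathbb E\|x_t-x^\star\|^2$ satisfies $(1+\lambda_t)^2a_{t+1}\le a_t+\lambda_t^2$. Starting from $a_0\le1$, induction gives
$$a_n\le\frac1{n+1}.\tag{4.3}$$

**Upper bound by Algorithm 4.2.** Let $q$ be the number of positive entries of $p$, and put $S_t:=\sum_{u<t}g^{(i_u)}$. We first show that
$$\mathbb E\|S_t\|^2\le q\qquad(t=0,1,\dots).\tag{4.4}$$
Let $N_i$ count the times of peer $i$ in $[0,t]$, and let $M:=\sum_iN_i$. The $N_i$ are independent and have means $p_it$. Each takes at most two consecutive integer values, so its variance is at most $1/4$.

Because $S_M=\sum_i(N_i-p_it)g^{(i)}$, both $\mathbb E\|S_M\|^2$ and $\mathbb E(M-t)^2$ are at most $q/4$. Now (4.4) follows from $\|S_t\|\le\|S_M\|+|M-t|$.

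Let $\varepsilon_k$ be the root mean square error after phase $k$, and let $\varepsilon_{-1}\le1$ be the initial error. In phase $k$ we have $\lambda=15/2^k$ and $(1+\lambda)^{2^k}\ge16$. Counting steps from the start of that phase, (3.7) and (4.4) give
$$\mathbb E\|e_{2^k}\|^2\le\varepsilon_{k-1}^2/16+\kappa\lambda^2q .$$
Consequently,
$$\varepsilon_k\le\varepsilon_{k-1}/4+\lambda\sqrt{\kappa q}+\lambda\sqrt q\le\varepsilon_{k-1}/4+30\sqrt{\kappa q}/2^k .$$
Induction yields $\varepsilon_k\le60\sqrt{\kappa q}/2^k$. Since $2^J>n/4$,
$$\mathbb E\|\bar x-x^\star\|^2\le240^2\,\kappa q/n^2 .\tag{4.5}$$

By Carathéodory's theorem, $p$ can be chosen with $q\le\min\{K,m+1\}\le4\nu/3$. Each algorithm has a realization whose squared error is at most its mean. Hence (4.3) and (4.5) give the upper bound. □

The last choice of $p$ uses the gradients at the solution. Its only purpose is to show that the lower bound cannot be improved.

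## 5. OPTIMAL RATE UNDER THE BLIND SCHEME

We turn to Problem 3.2. The next algorithm is [6, Algorithm 4.1] with $T^{(i)}=\mathrm{Id}$, a random ring, and faster decreasing step sizes.

**Algorithm 5.1** (incremental gradient algorithm on a random ring).

*Step 0.* Arrange the peers in a uniformly random order, and put $k_0:=\lceil3\kappa/K\rceil$.

*Step 1.* In lap $k=0,1,\dots$, the peers take in that order one gradient step of size $3/(K(k+k_0))$.

**Theorem 5.1.** *Under Assumption 4.1, for every $n\ge1$,*
$$2^{-52}\min\Big\{\frac1n,\frac{\kappa K}{n^2}\Big\}\le\frac{\alpha^2}{G^2}\,\mathcal E_n^{\rm bl}\le2^{16}\min\Big\{\frac1n,\frac{\kappa K}{n^2}\Big\}.$$
*Moreover, if $n$ is a multiple of $K$, then Algorithm 5.1 satisfies*
$$\frac{\alpha^2}{G^2}\,\mathbb E\|x_n-x^\star\|^2\le\frac{216\,\kappa K}{n^2}+\Big(\frac{3\kappa+K}n\Big)^3 .\tag{5.1}$$

Theorems 4.1 and 5.1 measure the value of private information for scheduling. For $n\ge\kappa K$, knowing the whole instance reduces the worst-case squared error by a factor of order $\max\{1,K/m\}$. If $m\ge K$, then Algorithm 5.1 is asymptotically optimal, up to an absolute constant, even among informed schedules with unlimited local work. Estimates like (5.1) are known [11]. The new assertion is the lower bound.

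*Proof.* Algorithm 4.1 is blind, and so is Algorithm 4.2 with uniform $p$. The upper bound thus follows from (4.3) and (4.5).

For the lower bound, define $r$ and $\ell$ by (4.1) with $K$ in place of $\nu$. Take $h$ and $\theta$ from Proposition 3.1 with $Y=\mathbb R$. For $\xi\in\{-1,1\}^r$, consider the planar instance
$$f^{(i)}(y,z):=h(y,z)-\tfrac12s^{(i)}\langle d_{j(i)},\xi\rangle y,\qquad x_0:=(0,1).$$
It has $x^\star=0$ by (3.8), and it satisfies (2.1) because $|\langle d_j,\xi\rangle|\le2$.

Fix a schedule in $\mathcal S_n$, let $\xi$ be uniformly distributed, and write $x_t=(y_t,z_t)$. Define $w_t\in Y_r$ by (3.2) with $w_0=0$, $j_t=j(i_t)$, $s_t=s^{(i_t)}$, and $c_t=\ell$. This sequence does not depend on $\xi$.

Put $\delta_t:=y_t-\frac12\langle w_t,\xi\rangle$. By (2.2) and (3.1), for some $c\in[0,\ell]$,
$$\delta_{t+1}=\delta_t-\lambda_t\ell\,\delta_{\hat t}+\lambda_t(\ell-c)y_{\hat t}.$$
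Gradient steps satisfy $\lambda_t\ell\le1$. For both kinds of step, we therefore obtain
$$|\delta_{t+1}|\le|\delta_t|+\lambda_t\ell\big(|y_{\hat t}|-|\delta_{\hat t}|\big).\tag{5.2}$$
Define
$$\zeta_t:=\mathbb E_\xi\Big[z_t-\frac{2\theta}{5\ell}|\delta_t|\Big].$$
Combining (3.1) with (5.2) and using $\ell\ge2$, we find
$$\begin{aligned}\zeta_{t+1}-\zeta_t&\ge\lambda_t\Big(\mathbb E_\xi\Big[\frac\theta{10}|y_{\hat t}|+\frac{2\theta}5\Big(1-\frac3{2\ell}\Big)|\delta_{\hat t}|\Big]-\frac32\zeta_{\hat t}\Big)\\&\ge\lambda_t\Big(\frac\theta{20}\,\mathbb E_\xi|\langle w_{\hat t},\xi\rangle|-\frac32\zeta_{\hat t}\Big).\end{aligned}$$

For $X:=\langle w,\xi\rangle$ we have $\mathbb EX^2=\|w\|^2$ and $\mathbb EX^4\le3\|w\|^4$. Hölder's inequality gives $\mathbb E|X|\ge\|w\|/\sqrt3\ge\|w\|/2$. Thus (3.3) holds with $b=\theta/40$, and $\zeta_0=1$. Proposition 3.2 now yields
$$\mathbb E_\xi z_t\ge\zeta_t\ge2^{-20}\,\frac{\theta\sqrt r}{40n}\qquad(0\le t\le N).$$

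The output weights do not depend on $\xi$. By Jensen's inequality and $\theta^2\ge\ell/2$,
$$\mathbb E_\xi\|\bar x\|^2\ge2^{-52}\,\frac{\ell r}{n^2}=2^{-52}\,\frac{\min\{\kappa K,6n\}}{n^2}.$$
This holds for every schedule. After integration with respect to $\mathbb Q$, at least one $\xi$ has an expected squared error this large, which proves the lower bound.

It remains to prove (5.1). All steps of Algorithm 5.1 have size at most $1/\kappa$. Let $a_j$ be the mean squared error at the start of lap $j-k_0$. The partial sums $S_t$ vanish at the end of each lap, and they satisfy (4.4) with $q=K$. Hence (3.6) gives
$$a_{j+1}\le e^{-3/j}a_j+\frac{27\kappa}{Kj^3}.$$
Since $e^{-1/j}\le j/(j+1)$, we obtain $(j+1)^3a_{j+1}\le j^3a_j+216\kappa/K$. After $k=n/K$ laps,
$$k^3a_{k+k_0}\le k_0^3+216\,\kappa k/K .$$
Together with $k_0K\le3\kappa+K$, this proves (5.1). □

## 6. PRIVATE CONSTRAINTS AND SMOOTHER OBJECTIVES

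**6.1. Private constraints.** Suppose that peer $i$ also holds a closed convex set $C^{(i)}$, and let $x^\star$ minimize $\sum_if^{(i)}$ over $\bigcap_iC^{(i)}\neq\emptyset$. We assume that (2.1) holds for some vectors
$$g^{(i)}\in\nabla f^{(i)}(x^\star)+N_{C^{(i)}}(x^\star),$$
where $N_C$ denotes the normal cone. A gradient step is now (1.1) with $T^{(i)}=P_{C^{(i)}}$ and $\lambda\le1/L$. In a proximal step, the minimization is restricted to $C^{(i)}$.

**Theorem 6.1.** *Let $K,m\ge2$ and $\kappa\ge1$. For this constrained class and every $n\ge1$,*
$$\frac{G^2}{64\,\alpha^2n}\le\mathcal E_n^{\rm inf}\le\mathcal E_n^{\rm bl}\le\frac{G^2}{\alpha^2(n+1)}.$$

The lower bound uses isotropic quadratic objectives and one half-plane per peer, chosen according to $n$. Constraints as simple as the linear inequalities in [6] thus remove the worst-case advantage of every visiting order over independent sampling.

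*Proof.* The middle inequality is immediate. The proof of (4.3) applies unchanged to constrained proximal steps and gives the last inequality.

For the first inequality, use (3.8) with $r=2$, and label the two groups by $\sigma=\pm1$. Put $\tau:=1/(2\sqrt n)$ and $x_0:=(0,1)$. A peer $i$ in group $\sigma$ holds
$$f^{(i)}(y,z):=\tfrac12(y^2+z^2)-\sigma s^{(i)}y,\qquad C^{(i)}:=\{(y,z):\sigma y\le\tau z\}.$$
Then $x^\star=0$, and (2.1) holds with $g^{(i)}=\nabla f^{(i)}(0)$. Every step of this peer has the form
$$x\mapsto P_{C^{(i)}}\big((1-\omega)x+\omega(\sigma s^{(i)},0)\big),\qquad\omega\in(0,1].$$

The projection preserves the linear function $u_\sigma(y,z):=z+\tau\sigma y$. Hence the step replaces $u_\sigma$ with a value of at least $\min\{u_\sigma,\tau/2\}$.

On $C^{(i)}$ we have $u_{-\sigma}\ge\mu u_\sigma$, where $\mu:=(1-\tau^2)/(1+\tau^2)$, because
$$(1+\tau^2)u_{-\sigma}-(1-\tau^2)u_\sigma=2\tau(\tau z-\sigma y)\ge0.$$
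By induction on $k$, both $u_1$ and $u_{-1}$ are at least $\mu^k\tau/2$ throughout the $k$th visit. Also, $\mu^n\ge1-2n\tau^2=\frac12$. Every iterate, and therefore the output, satisfies
$$z=\tfrac12(u_1+u_{-1})\ge\tau/4=1/(8\sqrt n).\qquad\square$$

**6.2. Smoother objectives.** We return to unconstrained problems. Greater smoothness permits a better exponent, attained by the following symmetric scheme.

**Algorithm 6.1** (mirrored laps).

*Step 0.* Put $j:=\lceil\kappa/K\rceil$.

*Step 1.* With $\gamma:=1/(Kj)$, apply the reflections $R^{(i)}_\gamma$ in the order $1,\dots,K,K,\dots,1$.

*Step 2.* Put $j:=j+1$, and go to Step 1.

**Theorem 6.2.** *Suppose that Assumption 4.1 holds.*

(i) *If the $f^{(i)}$ have Lipschitz Hessians, then the error of Algorithm 6.1 after $\lfloor n/(2K)\rfloor$ laps is $O(n^{-2})$, with a constant depending on the instance.*

(ii) *There is an instance with real analytic objectives and Lipschitz Hessians such that, for every $n\ge1$ and every schedule in $\mathcal S_n$,*
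$$\|\bar x-x^\star\|\ge2^{-41}\,\frac G{\alpha n^2}.$$

Part (i) uses Strang's symmetrization [18]; mirrored orders for gradient methods were studied in [13]. Part (ii) is analogous to the second-order barrier of Sheng [17] and Suzuki [19] for splitting formulas with positive coefficients. Their barrier concerns the approximation of a flow by a fixed formula. Here only the minimizer must be approximated, and the schedule may be tailored to the instance.

*Proof.* (i) Assume $x^\star=0$, and run one lap from $0$. Number its reflections $t=1,\dots,2K$, with outputs $x_t$ and peers $i_t$. Put $p_t:=(x_{t-1}+x_t)/2$ and $S_t:=\sum_{u\le t}g^{(i_u)}$. Then
$$x_t=x_{t-1}-2\gamma\nabla f^{(i_t)}(p_t).$$
Remark 2.1 gives $\|x_t\|\le\|x_{t-1}\|+2\gamma$. Hence $p_t=O(\gamma)$, and consequently
$$p_t=-\gamma(S_{t-1}+S_t)+O(\gamma^2).$$

The mirrored order implies $S_{2K-t}=-S_t$. The two points $p_i$ and $p_{2K+1-i}$ used by peer $i$ therefore sum to $O(\gamma^2)$. Taylor's formula gives
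$$\nabla f^{(i)}(p_i)+\nabla f^{(i)}(p_{2K+1-i})=2g^{(i)}+O(\gamma^2).$$
Summing over $i$, we obtain $x_{2K}=O(\gamma^3)$.

By Remark 2.1, a lap has Lipschitz constant at most $e^{-4K\gamma}=e^{-4/j}$. Thus the error $a_j$ before the lap with index $j$ satisfies $a_{j+1}\le e^{-4/j}a_j+Bj^{-3}$ for some constant $B$. It follows that $(j+1)^4a_{j+1}\le j^4a_j+16Bj$, and so $a_j=O(j^{-2})$.

(ii) Use the instance (4.2) with $r=3$ and
$$h(w,z):=\tfrac12(\|w\|^2+z^2)+\sqrt{1+\|w\|^2+(z+1)^2}-z/\sqrt2 .$$
This function is real analytic and $1$-strongly convex. Its gradient is $2$-Lipschitz, and its Hessian is Lipschitz. We have $\nabla h(0)=0$ and $\nabla_wh=cw$ with $c\in[1,2]$.

All iterates stay in the unit ball. Indeed, a gradient step satisfies $\|x_{t+1}\|\le(1-\lambda_t)\|x_t\|+\lambda_t$, and a proximal step satisfies $(1+\lambda_t)\|x_{t+1}\|\le\|x_t\|+\lambda_t$.

With $A:=1+\|w\|^2$,
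$$\partial_zh=z+\frac{z+1}{\sqrt{A+(z+1)^2}}-\frac1{\sqrt2}.$$
This is negative for $-1\le z<0$. For $z\ge0$, the middle term has $z$-derivative at most $A/(A+1)^{3/2}\le\frac12$. Concavity gives $2^{-1/2}-(2+s)^{-1/2}\ge s/8$ for $s\in[0,1]$. Therefore
$$-\partial_zh\ge\tfrac18\|w\|^2-\tfrac32z\qquad(z\ge0,\ \|w\|\le1).\tag{6.1}$$

A gradient step preserves $z\ge0$ by (6.1). A proximal step does so too, since $z_{t+1}<0$ would imply $z_{t+1}>z_t$. Thus (6.1) holds at every iterate.

Put $\tau:=\frac32\cdot2^{-20}\sqrt3/n$ and $\zeta_t:=z_t+\tau^2/12$. Since $\|w\|^2\ge2\tau\|w\|-\tau^2$, inequality (6.1) yields (3.3) with $b=\tau/4$. Proposition 3.2 with $\ell=2$ and $r=3$ gives $\zeta_t\ge\tau^2/6$. Hence $z_t\ge\tau^2/12\ge2^{-41}/n^2$ for every $t$, and the same bound holds for the output. □

## 7. CONCLUSION

We determined how fast three or more peers can approach the common optimum by passing one vector and applying gradient and proximal steps to it. Under Assumption 4.1, the rates for informed and blind schedules are sharp up to absolute constants in the number of visits, the number of peers, the dimension, and the condition number. When $m\ge K$, the unconstrained incremental algorithm of [6], run on a random ring with suitable step sizes, is asymptotically as good as any schedule in the worst case. As a function of $n$, the optimal squared error has order $n^{-1}$ with private constraints and bounded multipliers. Without constraints, it has order $n^{-2}$ for Lipschitz gradients and $n^{-4}$ for Lipschitz Hessians.
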